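\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}[1]{\mathbb{I}(#1)}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Down to the Constant: Exact Minimax Regret and the\\
Price of Confidence for Linear Contextual Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

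\begin{document}
\maketitle

\begin{abstract}
We study linear contextual bandits with $N$ arms, dimension $d$, horizon $T$ and
$\sigma$-sub-Gaussian noise, where the context sets are i.i.d.\ from an unknown
distribution. We give a polynomial-time algorithm whose regret is, with probability
at least $1-\delta$, at most
\[
(1+\eps)\,\sigma\Big(\sqrt{2dT\log N}+\sqrt{2\min\{d,N\}\,T\log(2/\delta)}\Big)
\]
plus a term that is nearly linear in $d$ and polylogarithmic in $N$, $T$ and
$1/\delta$. No eigenvalue condition is needed. We prove that neither leading term
can be lowered by any constant factor. In particular, when $N\to\infty$,
$\log N=o(d)$ and $T$ exceeds a polynomial in $d$, the minimax expected regret is
$(1+o(1))\,\sigma\sqrt{2dT\log N}$. We also determine the minimax
$(1-\delta)$-quantile of the regret to a factor $1+o(1)$ outside one transition
window, and to a factor $2+o(1)$ inside it.
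\end{abstract}

\section{INTRODUCTION}

In a linear contextual bandit, a learner is shown $N$ vectors in $\R^d$ in each of
$T$ rounds. It picks one of them and receives a noisy value of an unknown linear
function at that vector. Its regret is the mean reward that it loses by not always
picking the best vector. We consider the case in which the sets of vectors are drawn
independently from one unknown distribution.

For this case, \citet[Theorem 5.1]{kim2023} state a high-probability regret bound of
order
\begin{equation}
\sqrt{dT\log(T/\delta)}+N^2\phi^{-4}\log(T/\delta),\label{eq:kim}
\end{equation}
where $\phi^2\le1/d$ is a lower bound on the eigenvalues of the average Gram matrix
of the contexts. They also prove a lower bound of $\sqrt{dT}/8$. Without an
eigenvalue condition, the recent algorithm of \citet{yu2026} has expected regret
$O(\sqrt{dT\log(NT)\log d\log\log T})$, and the known lower bound has order
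$\sqrt{dT\log N}$ \citep{he2022}.

These results leave logarithmic gaps and do not identify a leading constant. In
addition, \eqref{eq:kim} multiplies $\log(1/\delta)$ by the full dimension, however
few arms there are. We therefore ask:

\textit{What is the exact value of the minimax regret with i.i.d.\ contexts, and how
much must be added to it to guarantee confidence $1-\delta$?}

Our algorithm keeps a separate exponential-weights distribution for every possible
context set, and feeds all of them from the same least-squares fits. The usual
safeguards in such a scheme each cost at least a constant factor, so we replace them.
Instead of mixing in an exploration design, we use a coarse pilot estimate for the
arms on which a fit is unreliable. Instead of a bonus based on the global Gram
matrix, we use one based on the Gram matrix of the single context set being updated.

The paper makes the following contributions.
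\begin{itemize}
\item We introduce \emph{Piloted Exponential Weights} (\texttt{PEW Bandit}) and prove
the bound in the abstract (Theorem~\ref{thm:main}). Compared with \eqref{eq:kim}, it
needs no condition on $\phi$, has no $\log T$ in its leading terms, and has no
polynomial dependence on $N$ in its additive term.
\item We show that the price of confidence is governed by the dimension spanned by
\emph{one} context set, which is at most $\min\{d,N\}$. With few arms and small
$\delta$, this improves \eqref{eq:kim} by a power of $d$.
\item We prove lower bounds with the same constants (Theorem~\ref{thm:lower}). The
hard instances satisfy all the assumptions of \citet{kim2023}. This identifies the
minimax expected regret as $(1+o(1))\sigma\sqrt{2dT\log N}$, and identifies the
minimax quantile outside one window (Corollary~\ref{cor:exact}).
\end{itemize}

\section{RELATED WORKS}

For contexts fixed in advance, \citet{auer2002a} and \citet{chu2011} obtained
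$\tilde O(\sqrt{dT})$ regret by fitting estimators on rounds that are selected
without looking at their rewards. We use this principle too. \citet{li2019} showed
that the rate in that model is $\sqrt{dT\log N\log T}$ up to iterated logarithms, for
$N\le2^{d/2}$ and long horizons. Adaptively chosen contexts are polynomially harder
\citep{jin2026}. Our bound therefore cannot hold for arbitrary contexts.

For i.i.d.\ contexts, the closest results besides \citet{kim2023} and \citet{yu2026}
are those of \citet{ruan2021} and \citet{zhang2021}. They exceed $\sqrt{dT\log N}$ by
logarithmic factors. \citet{hanna2023} obtain $O(d\sqrt{T\log T})$ for any number of
arms. For a finite class $\mathcal F$ of reward functions, \citet{simchi2022} obtain
$O(\sqrt{NT\log(|\mathcal F|T/\delta)})$. This separates the confidence level from the
size of the class, but puts a factor $\sqrt N$ on both.

For a fixed set of arms, exponential weights attain the order $\sqrt{dT\log N}$
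\citep{bubeck2012}. With rewards in $[0,1]$, the Bayesian regret of Thompson sampling
is at most $\sqrt{dT\log N/2}$ \citep{russo2016}, which is our leading term at
$\sigma=1/2$. The model for an exact result of our kind is the asymptotic minimax
regret of prediction with expert advice \citep{cesa1997}. We know of no earlier
determination of the constant for i.i.d.\ contexts.

Several of our tools are borrowed. Running one learner per context and averaging the
analysis over a fresh context is the approach of \citet{neu2020}, which
\citet{liu2023} extended to unknown distributions. The pilot follows the rule ``explore
when uncertain'' of \citet{strehl2007}. Restricting matrix concentration to vectors of
small leverage is related to the cores of \citet{ruan2021}. Variance bonuses for
high-probability bounds go back to \citet{auer2002b} and \citet{bartlett2008}; see also
\citet{zimmert2022}. Like \citet{kim2023}, we give every arm a pseudo-reward with the
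help of an auxiliary estimator. The lower bound adapts random coding and the
sphere-packing change of measure from channel coding \citep{gallager1968}. Its last
step is the standard high-probability argument for independent arms
\citep[Chapter 17]{lattimore2020}.

\section{LINEAR CONTEXTUAL BANDIT PROBLEM}

Let $N\ge2$ and $[N]=\{1,\dots,N\}$. Round $t$ begins with a context set
$\cX_t=(X_{1,t},\dots,X_{N,t})$ of vectors in $\R^d$. The learner selects $a_t\in[N]$
using the past, $\cX_t$ and a fresh independent random seed. It then observes
$Y_t=X_{a_t,t}^\top\beta^*+\eta_t$. The regret is
\[
R(T)=\sum_{t=1}^T\Big(\max_{i\in[N]}X_{i,t}^\top\beta^*-X_{a_t,t}^\top\beta^*\Big).
\]
Let $\cF_t$ be the $\sigma$-field of everything that has happened by the end of round
$t$. Let $\mathcal H_t$ be generated by $\cF_{t-1}$, $\cX_t$ and the seed of round
$t$. We write $\norm{u}_A^2=u^\top Au$, and $A^+$ for the pseudo-inverse of $A$. The
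letter $C$ denotes absolute constants, whose values may change from line to line.

\section{PROPOSED METHODS}

The inputs are the horizon $T$, the noise level $\sigma>0$, an accuracy
$\eps\in(0,1/20]$, a confidence level $\delta\in(0,1/2]$ and a bonus parameter
$\gamma\ge0$. All estimators target $\theta:=\beta^*/\sigma$. Set
\begin{equation}
\begin{gathered}
L=4\log\frac{2dNT(1+\sigma^{-1})}{\delta},\qquad
n=\bigg\lceil\sqrt{\frac{dT}{2\log N}}\bigg\rceil,\qquad n_0=\lceil\eps n\rceil,\\
\lambda=\frac{\sigma^2}{T^2},\qquad \tau=\frac{\eps^2}{4L},\qquad
w=\frac{\eps^4}{L^2},\qquad \kappa=\frac{w^2}{4L}.
\end{gathered}\label{eq:param}
\end{equation}
Time is divided into $B=\lceil T/n\rceil$ batches of $n$ rounds. Batch $b$ starts at
round $t_b=(b-1)n+1$.

\subsection{Piloted Estimator}

\textit{The pilot.} Some rounds are \emph{exploration rounds}. Let $\Psi_t$ be the set
of those before round $t$, and put
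\[
U_t=\lambda I+\sum_{s\in\Psi_t}X_{a_s,s}X_{a_s,s}^\top,\qquad
\check\theta_t=U_t^{-1}\sum_{s\in\Psi_t}X_{a_s,s}\frac{Y_s}{\sigma}.
\]
The context sets that the pilot covers are
\[
\cC_t=\Big\{x=(x_1,\dots,x_N):\ \max_i\norm{x_i}_{U_t^{-1}}^2\le\kappa\Big\}.
\]
These sets increase with $t$. We abbreviate $\cC_{(b)}=\cC_{t_b}$ and
$\check\theta_{(b)}=\check\theta_{t_b}$.

\textit{The batch fit.} For $t$ in batch $b$, let
$Z_t=X_{a_t,t}\ind{\cX_t\in\cC_{(b)}}$. With sums over that batch, define
\[
W_b=\lambda I+\sum_tZ_tZ_t^\top,\qquad
\widehat\theta_b=W_b^{-1}\sum_tZ_t\frac{Y_t}{\sigma}.
\]
Let $W_b^0\preceq W_b$ be the same matrix computed from the first $n_0$ rounds of the
batch, and let
\[
S_b=\{u\in\R^d:\ u^\top(W_b^0)^{-1}u\le\tau\}.
\]

\textit{The pseudo-rewards.} Each $x\in\cC_{(b)}$ carries a distribution
$\pi_b(\cdot|x)$ on $[N]$, which is specified in the next subsection. Its local Gram
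matrix and its set of \emph{trusted} arms are
\begin{align*}
\Gamma_b(x)&=\sum_i\pi_b(i|x)\ind{x_i\in S_b}\,x_ix_i^\top,\\
J_b(x)&=\big\{i:\ \pi_b(i|x)>0,\ x_i\in S_b,\
\gamma\norm{x_i}_{\Gamma_b(x)^+}^2\le\eps\big\}.
\end{align*}
For every $i\in[N]$, define a centered feature and a bonus by
\[
z_{b,i}(x)=x_i\ind{i\in J_b(x)}-\sum_{j\in J_b(x)}\pi_b(j|x)x_j,\qquad
\rho_{b,i}(x)=\frac\gamma2\norm{z_{b,i}(x)}_{\Gamma_b(x)^+}^2.
\]
The pseudo-reward of arm $i$ is
\begin{equation}
\tilde Y_{b,i}(x)=\rho_{b,i}(x)+
\begin{cases}
x_i^\top\widehat\theta_b,& i\in J_b(x),\\
x_i^\top\check\theta_{(b)}+w,& i\notin J_b(x).
\end{cases}\label{eq:pseudo}
\end{equation}

\subsection{\texttt{PEW Bandit} Algorithm}

Let $b(x)$ be the first batch with $x\in\cC_{(b)}$. For $b=b(x)$, the distribution
$\pi_b(\cdot|x)$ is uniform on
\[
K(x)=\Big\{i:\ x_i^\top\check\theta_{(b)}\ge\max_jx_j^\top\check\theta_{(b)}-2w\Big\}.
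\]
From then on it is updated by
\begin{equation}
\pi_{b+1}(i|x)\ \propto\ \pi_b(i|x)\exp\big(\tilde Y_{b,i}(x)\big).\label{eq:update}
\end{equation}
Algorithm~\ref{alg:pew} gives the whole procedure.

\begin{algorithm}[t]
\caption{Piloted Exponential Weights (\texttt{PEW Bandit})}\label{alg:pew}
\begin{algorithmic}
\STATE \textbf{INPUT}: $T,\sigma,\eps,\delta,\gamma$. Set the parameters
\eqref{eq:param}.
\FOR{$b=1$ to $B$}
\FOR{each round $t$ of batch $b$}
\IF{$\cX_t\in\cC_{(b)}$}
\STATE Compute $\pi_b(\cdot|\cX_t)$ from the stored batches by \eqref{eq:update}, and
draw $a_t$ from it
\ELSIF{$\cX_t\in\cC_t$}
\STATE Play $a_t=\arg\max_iX_{i,t}^\top\check\theta_t$
\ELSE
\STATE Explore: play $a_t=\arg\max_i\norm{X_{i,t}}_{U_t^{-1}}$ (lowest index on ties),
and update the pilot
\ENDIF
\ENDFOR
\STATE Store $U_{t_b}$, $\check\theta_{(b)}$, $W_b^0$ and $\widehat\theta_b$
\ENDFOR
\end{algorithmic}
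\end{algorithm}

\textit{Discussion of the algorithm.} Weights are computed only for the context set at
hand. This takes $O(B(Nd^2+d^3))$ operations per round and $O(Bd^2)$ stored numbers.
The step size in \eqref{eq:update} is one, so the batch length plays the role of the
inverse learning rate. The pilot is accurate only to $w$, which is far coarser than
the gaps of order $\sqrt{d\log N/T}$ that matter. This suffices because untrusted arms
are rarely played.

\section{MAIN RESULTS}

This section states the upper bound, the estimates behind it, and the matching lower
bounds. All proofs are in Appendix~\ref{app:proofs}.

\begin{assumption}[Boundedness]\label{as:1}
$\norm{\beta^*}_2\le1$, and every context vector has Euclidean norm at most one.
\end{assumption}

\begin{assumption}[Sub-Gaussian noise]\label{as:2}
$\E[e^{s\eta_t}\mid\mathcal H_t]\le e^{s^2\sigma^2/2}$ for all $t$ and all $s\in\R$.
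\end{assumption}

\begin{assumption}[I.i.d.\ contexts]\label{as:3}
Each $\cX_t$ is independent of $\cF_{t-1}$ and has the same unknown law $P_\cX$. Its
vectors span a space of dimension at most $r$, where $1\le r\le\min\{d,N\}$.
\end{assumption}

\textit{Discussion of the assumptions.} The default value $r=\min\{d,N\}$ is no
restriction. With it, these are the assumptions of \citet{kim2023} without their
condition
\begin{equation}
\lambda_{\min}\Big(\E\Big[\frac1N\sum_{i=1}^NX_{i,t}X_{i,t}^\top\Big]\Big)
\ge\phi^2>0.\label{eq:eigen}
\end{equation}
The vectors within a round may depend on each other in any way.

\subsection{Regret Bound of \texttt{PEW Bandit}}

\begin{thm}\label{thm:main}
Let Assumptions~\ref{as:1}--\ref{as:3} hold, and let $T\ge1$, $\eps\in(0,1/20]$ and
$\delta\in(0,1/2]$. With $\gamma=\sqrt{2\log(2/\delta)/(rT)}$, \texttt{PEW Bandit}
satisfies
\begin{equation}
R(T)\le(1+C\eps)\,\sigma\Big(\sqrt{2dT\log N}+\sqrt{2rT\log(2/\delta)}\Big)
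+17\eps^{-8}dL^6\label{eq:main}
\end{equation}
with probability at least $1-\delta$. With $\gamma=0$ and $\delta=1/2$, it satisfies
\begin{equation}
\E R(T)\le(1+C\eps)\,\sigma\sqrt{2dT\log N}+17\eps^{-8}dL^6.\label{eq:mainexp}
\end{equation}
\end{thm}

\textit{Discussion on the regret bound.} The bound \eqref{eq:kim} requires
$T\ge N^2\phi^{-4}\ge N^2d^2$. In that range $2\log N\le\log T$. For fixed $\sigma$ and
$\eps$ and polynomially small $\delta$, our additive term is then $O(\sqrt{dT})$. Hence
\eqref{eq:main} implies the order \eqref{eq:kim}, and the absence of $N$ from the first
term of \eqref{eq:kim} is no advantage. The constant stated for that term exceeds
$30(6+\sigma)$, while ours tends to $\sqrt2\,\sigma$.

The gain can also be polynomial. Take $N=\sqrt d$, $\delta=e^{-\sqrt d}$, and let $T$
be a large power of $d$. Then \eqref{eq:kim} is of order $d^{3/4}\sqrt T$, whereas
\eqref{eq:main} gives $(1+o(1))\sigma\sqrt{dT\log d}$.

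If $T$ is unknown, fix $\eps$ and restart the algorithm on epochs of length $2^j$,
$j\ge0$, with confidence levels $\delta/(2(j+1)^2)$. Summing \eqref{eq:main} gives
regret $O(\sigma\sqrt{dT\log N}+\sigma\sqrt{rT\log(\log(4T)/\delta)}+dL^7)$ for all $T$
at once, with probability at least $1-\delta$.

\begin{rem}
We use \eqref{eq:kim} only as a benchmark. As printed, the algorithm of \citet{kim2023}
needs further conditions to attain it. Take the constant context set $(e_1,e_2)$, no
noise, $\beta^*=(1/2,3/4)$ and their parameter $p=1/2$, and let the first tie go to
arm~1. All their Gram matrices are diagonal. By induction, the pseudo-rewards of arm~1
lie in $(0,1]$ and those of arm~2 equal zero. So arm~2 is never played, although
\eqref{eq:eigen} holds with $\phi^2=1/2$.
\end{rem}

\subsection{Regret Decomposition}\label{sec:decomp}

Since $R(T)\le2T$, Theorem~\ref{thm:main} is trivial unless
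\begin{equation}
T\ge\eps^{-8}dL^6.\label{eq:largeT}
\end{equation}
We assume \eqref{eq:largeT} and Assumptions~\ref{as:1}--\ref{as:3} throughout the
analysis of the algorithm. We also complete the last batch with fictitious rounds,
which can only increase the regret. The noise part of $\widehat\theta_b$ is
\[
\xi_b=W_b^{-1}\sum_{t\text{ in batch }b}Z_t\,\eta_t/\sigma.
\]
Call a context set $x$ \emph{accurate} if, for all $b\le B$ and $i\in[N]$,
\[
|x_i^\top(\check\theta_{(b)}-\theta)|\le w\ \text{ whenever }x\in\cC_{(b)},
\qquad |x_i^\top\xi_b|\le\eps\ \text{ whenever }x_i\in S_b.
\]
Let $*$ denote the lowest index of an optimal arm of $x$, and put
\[
\Delta_b(x)=\sum_i\pi_b(i|x)(x_*-x_i)^\top\theta,\qquad
\mu_b(x)=\sum_i\pi_b(i|x)\ind{x_i\notin S_b}.
\]

\begin{lem}[Regret decomposition]\label{lem:decomp}
For every $x\in\cC_{(b)}$ and every $i$, the vector $z_{b,i}(x)$ lies in the range of
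$\Gamma_b(x)$, and
\begin{equation}
\norm{z_{b,i}(x)}_{W_b^{-1}}\le\eps,\qquad 0\le\rho_{b,i}(x)\le2\eps.\label{eq:crude}
\end{equation}
If $x$ is accurate, then, with all sums over $b(x)\le b\le B$,
\begin{equation}
\begin{split}
(1-4\eps)\sum_b\Delta_b(x)\le{}&\log N
+\sum_b\Big\{\frac{1+5\eps}2\norm{\xi_b}_{\Gamma_b(x)}^2
+\frac{1+6\eps}2\gamma r+3w\mu_b(x)+\frac3T\Big\}\\
&-\sum_b\big\{z_{b,*}(x)^\top\xi_b+\rho_{b,*}(x)\big\}.
\end{split}\label{eq:decomp}
\end{equation}
\end{lem}

We will average \eqref{eq:decomp} over $x$ before applying concentration to its noise
terms. Let $\bar\Gamma_b$, $\bar\mu_b$, $\bar z_b$ and $\bar\rho_b$ be the integrals of
$\Gamma_b$, $\mu_b$, $z_{b,*}$ and $\rho_{b,*}$ over $\cC_{(b)}$ with respect to
$P_\cX$. The next lemma compares $\bar\Gamma_b$ with the observed matrix $W_b$, at the
loss of a factor $1-3\eps$ only.

\begin{lem}\label{lem:design}
For each $b$, with probability at least $1-(d+1)e^{-L}$,
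\[
W_b\succeq(1-3\eps)\,n\bar\Gamma_b\qquad\text{and}\qquad nw\bar\mu_b\le24\eps d.
\]
\end{lem}

Two noise terms remain, one quadratic and one linear. The quadratic term carries the
dimension $d$, but it fluctuates very little. The linear term causes the large
deviations, and the local bonus suffices to control it. This is why $d$ and
$\log(1/\delta)$ separate in \eqref{eq:main}.

\begin{thm}[Self-normalized bounds]\label{thm:self}
With probability at least $1-e^{-L}$,
\begin{equation}
\sum_{b=1}^B\norm{\xi_b}_{W_b}^2\le(1+\eps)Bd+2L/\eps.\label{eq:quad}
\end{equation}
Moreover, let
\[
H=-n\sum_{b=1}^B\mathbb{I}\big(W_b\succeq(1-3\eps)n\bar\Gamma_b\big)
\big(\bar z_b^\top\xi_b+\bar\rho_b\big).
\]
If $\gamma>0$, then $\E\exp((1-3\eps)\gamma H)\le1$. If $\gamma=0$, then $\E H=0$ and
$\E H^2\le T^2$.
\end{thm}

\subsection{Matching Lower Bound}

Let $\cR$ be the minimax expected regret under Assumptions~\ref{as:1}--\ref{as:3}. Let
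$\cR_\delta$ be the minimax quantile, that is, the infimum of all $u$ for which some
algorithm has $\PP(R(T)>u)\le\delta$ on every instance. Write
\[
\mathsf A=\sigma\sqrt{2dT\log N},\qquad \mathsf B=\sigma\sqrt{2rT\log(1/\delta)}.
\]
Limits are taken along any sequence of parameters $(d,N,r,T,\delta)$ with $\sigma$
fixed and $\delta\le1/2$.

\begin{thm}\label{thm:lower}
Suppose that $N\to\infty$, $\log N=o(r)$, $T\ge d^2$ and $d\log(1/\delta)=o(T)$. Then:
\begin{enumerate}
\item[(a)] $\cR\ge(1-o(1))\,\mathsf A$.
\item[(b)] $\cR_\delta\ge(1-o(1))\max\{\mathsf A,\mathsf B\}$.
\item[(c)] If also $\log r=o(\log N)$ and $r\lfloor d/r\rfloor/d\to1$, then
$\cR_\delta\ge(1-o(1))(\mathsf A+\mathsf B)$.
\end{enumerate}
These bounds hold even if the noise is Gaussian, the learner knows $P_\cX$, and
\eqref{eq:eigen} holds for some $\phi>0$. In (a) and (c) one may take
$\phi^2=(1-o(1))/d$, which is asymptotically the largest possible value.
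\end{thm}

\begin{cor}[Exact minimax regret]\label{cor:exact}
Suppose that $N\to\infty$, $\log N=o(r)$ and
$T\ge\max\{d^2,\,d\log^{12}(NT/\delta)\}$. Then
\[
\cR=(1+o(1))\,\sigma\sqrt{2dT\log N},\qquad
\frac12-o(1)\le\frac{\cR_\delta}{\mathsf A+\mathsf B}\le1+o(1).
\]
The last ratio tends to one if $\mathsf B/\mathsf A\to0$, if
$\mathsf B/\mathsf A\to\infty$, or if the conditions of Theorem~\ref{thm:lower}(c) hold.
\end{cor}

For unrestricted contexts we have $r=\min\{d,N\}$, and the condition $\log N=o(r)$
reads $\log N=o(d)$. Part (c) then applies whenever $N$ is superpolynomial in $d$. The
constant of the quantile is thus left open only when $N$ is at most polynomial in $d$
and $\mathsf A$ and $\mathsf B$ have the same order. The corollary also shows that
condition \eqref{eq:eigen} does not reduce the minimax expected regret, even by a
constant factor.

\section{CONCLUSION}

With i.i.d.\ contexts and a growing but subexponential number of arms, the minimax
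regret over long horizons is $(1+o(1))\sigma\sqrt{2dT\log N}$. A polynomial-time
algorithm attains it without knowing the context distribution and without any
diversity condition. Confidence $1-\delta$ costs at most an additional
$(1+o(1))\sigma\sqrt{2\min\{d,N\}T\log(1/\delta)}$, and this constant is also optimal.

\begin{thebibliography}{99}\small
\bibitem[Auer(2002)]{auer2002a}
P.~Auer. Using confidence bounds for exploitation-exploration trade-offs.
\emph{JMLR}, 3:397--422, 2002.
\bibitem[Auer et~al.(2002)]{auer2002b}
P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~Schapire. The nonstochastic multiarmed
bandit problem. \emph{SIAM J. Comput.}, 32:48--77, 2002.
\bibitem[Bartlett et~al.(2008)]{bartlett2008}
P.~Bartlett, V.~Dani, T.~Hayes, S.~Kakade, A.~Rakhlin, and A.~Tewari.
High-probability regret bounds for bandit online linear optimization. In \emph{COLT},
2008.
\bibitem[Bubeck et~al.(2012)]{bubeck2012}
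S.~Bubeck, N.~Cesa-Bianchi, and S.~Kakade. Towards minimax policies for online linear
optimization with bandit feedback. In \emph{COLT}, 2012.
\bibitem[Cesa-Bianchi et~al.(1997)]{cesa1997}
N.~Cesa-Bianchi, Y.~Freund, D.~Haussler, D.~Helmbold, R.~Schapire, and M.~Warmuth. How
to use expert advice. \emph{J. ACM}, 44:427--485, 1997.
\bibitem[Chu et~al.(2011)]{chu2011}
W.~Chu, L.~Li, L.~Reyzin, and R.~Schapire. Contextual bandits with linear payoff
functions. In \emph{AISTATS}, 2011.
\bibitem[Davidson and Szarek(2001)]{davidson2001}
K.~Davidson and S.~Szarek. Local operator theory, random matrices and Banach spaces.
In \emph{Handbook of the Geometry of Banach Spaces}, volume~1, 2001.
\bibitem[Gallager(1968)]{gallager1968}
R.~Gallager. \emph{Information Theory and Reliable Communication}. Wiley, 1968.
\bibitem[Hanna et~al.(2023)]{hanna2023}
O.~Hanna, L.~Yang, and C.~Fragouli. Contexts can be cheap: Solving stochastic
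contextual bandits with linear bandit algorithms. In \emph{COLT}, 2023.
\bibitem[He et~al.(2022)]{he2022}
J.~He, J.~Zhang, and R.~Zhang. A reduction from linear contextual bandit lower bounds
to estimation lower bounds. In \emph{ICML}, 2022.
\bibitem[Hsu et~al.(2012)]{hsu2012}
D.~Hsu, S.~Kakade, and T.~Zhang. A tail inequality for quadratic forms of subgaussian
random vectors. \emph{Electron. Commun. Probab.}, 17, 2012.
\bibitem[Jin(2026)]{jin2026}
T.~Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary
adaptive action sets. arXiv:2609.15170, 2026.
\bibitem[Kim et~al.(2023)]{kim2023}
W.~Kim, M.~C. Paik, and M.-h. Oh. Squeeze all: Novel estimator and self-normalized
bound for linear contextual bandits. In \emph{AISTATS}, 2023. arXiv:2206.05404.
\bibitem[Lattimore and Szepesv\'ari(2020)]{lattimore2020}
T.~Lattimore and C.~Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University
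Press, 2020.
\bibitem[Li et~al.(2019)]{li2019}
Y.~Li, Y.~Wang, and Y.~Zhou. Nearly minimax-optimal regret for linearly parameterized
bandits. In \emph{COLT}, 2019.
\bibitem[Liu et~al.(2023)]{liu2023}
H.~Liu, C.-Y. Wei, and J.~Zimmert. Bypassing the simulator: Near-optimal adversarial
linear contextual bandits. In \emph{NeurIPS}, 2023.
\bibitem[Neu and Olkhovskaya(2020)]{neu2020}
G.~Neu and J.~Olkhovskaya. Efficient and robust algorithms for adversarial linear
contextual bandits. In \emph{COLT}, 2020.
\bibitem[Ruan et~al.(2021)]{ruan2021}
Y.~Ruan, J.~Yang, and Y.~Zhou. Linear bandits with limited adaptivity and learning
distributional optimal design. In \emph{STOC}, 2021.
\bibitem[Russo and Van~Roy(2016)]{russo2016}
D.~Russo and B.~Van~Roy. An information-theoretic analysis of Thompson sampling.
\emph{JMLR}, 17, 2016.
\bibitem[Simchi-Levi and Xu(2022)]{simchi2022}
D.~Simchi-Levi and Y.~Xu. Bypassing the monster: A faster and simpler optimal
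algorithm for contextual bandits under realizability. \emph{Math. Oper. Res.}, 47,
2022.
\bibitem[Strehl and Littman(2007)]{strehl2007}
A.~Strehl and M.~Littman. Online linear regression and its application to model-based
reinforcement learning. In \emph{NeurIPS}, 2007.
\bibitem[Tropp(2012)]{tropp2012}
J.~Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput.
Math.}, 12:389--434, 2012.
\bibitem[Yu and Oh(2026)]{yu2026}
S.~Yu and M.-h. Oh. Practical and optimal algorithm for linear contextual bandits with
rare parameter updates. In \emph{ICML}, 2026. arXiv:2606.00984.
\bibitem[Zhang et~al.(2021)]{zhang2021}
Z.~Zhang, X.~Ji, and Y.~Zhou. Almost optimal batch-regret tradeoff for batch linear
contextual bandits. arXiv:2110.08057, 2021.
\bibitem[Zimmert and Lattimore(2022)]{zimmert2022}
J.~Zimmert and T.~Lattimore. Return of the bias: Almost minimax optimal high
probability bounds for adversarial linear bandits. In \emph{COLT}, 2022.
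\end{thebibliography}

\appendix

\section{MISSING PROOFS}\label{app:proofs}

\subsection{Technical lemmas}

\begin{lem}[{\citealp[Theorem 1.1 and Remark 5.3]{tropp2012}}]\label{lem:tropp}
Let $A_1,A_2,\dots$ be finitely many independent positive semidefinite $d\times d$
matrices with $\lambda_{\max}(A_j)\le\tau$ and $\sum_j\E A_j=I$. Then
$\PP(\lambda_{\min}(\sum_jA_j)\le1-\eps)\le de^{-\eps^2/(2\tau)}$ for $\eps\in(0,1)$.
\end{lem}

\begin{lem}[see \citealp{davidson2001}]\label{lem:gauss}
A $1$-Lipschitz function $f$ of a standard Gaussian vector satisfies
$\PP(f>\E f+u)\le e^{-u^2/2}$ for $u\ge0$. The extreme singular values of an
$m\times k$ standard Gaussian matrix with $m\ge k$ satisfy
$\sqrt m-\sqrt k\le\E s_{\min}\le\E s_{\max}\le\sqrt m+\sqrt k$.
\end{lem}

\begin{lem}\label{lem:count}
Let $u_1,u_2,\dots$ be an adapted sequence of at most $2T$ vectors in the unit ball of
$\R^d$, and let $a\in(0,1]$. Put $A_t=\lambda I+\sum_{s<t}u_su_s^\top$ and
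$\chi_t=\ind{\norm{u_t}_{A_t^{-1}}^2>a}$, and let $p_t$ be the conditional mean of
$\chi_t$ given the past. Then $\sum_t\chi_t\le2dL/a$ always, and $\sum_tp_t\le6dL/a$
with probability at least $1-e^{-L}$.
\end{lem}

\begin{proof}
We have $\det A_{t+1}=(1+\norm{u_t}_{A_t^{-1}}^2)\det A_t$. Hence
$(1+a)^{\sum_t\chi_t}\le(1+2T/\lambda)^d\le e^{dL}$, and the first claim follows from
$\log(1+a)\ge a/2$. The conditional mean of $e^{-\chi_t}$ is at most $e^{-p_t/2}$. So
$\E\exp(\sum_t(p_t/2-\chi_t))\le1$, and Markov's inequality gives
$\sum_tp_t\le2\sum_t\chi_t+2L$ with the stated probability.
\end{proof}

Let $\cG_b$ be generated by $\cF_{t_b-1}$ together with the contexts and seeds of
\emph{all} rounds. The exploration rounds and their actions are functions of the
contexts alone, so they are $\cG_1$-measurable. The vectors $Z_t$ of batch $b$ are
$\cG_b$-measurable, and so are $W_b$, $S_b$, $\bar\Gamma_b$, $\bar z_b$ and
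$\bar\rho_b$. The vector $\xi_b$ is $\cG_{b+1}$-measurable.

\begin{lem}\label{lem:noise}
(a) Every $\cG_b$-measurable vector $u$ satisfies
$\E[e^{u^\top\xi_b}\mid\cG_b]\le\exp(\norm{u}_{W_b^{-1}}^2/2)$.

(b) Let the round $s$ and the vector $u$ be $\cG_1$-measurable. On the event
$\norm{u}_{U_s^{-1}}^2\le\kappa$,
\[
\PP\big(|u^\top(\check\theta_s-\theta)|>w\mid\cG_1\big)\le2e^{-L}.
\]
\end{lem}

\begin{proof}
The contexts and seeds after round $t$ are independent of $\cF_t$. Assumption~\ref{as:2}
therefore remains true when they are added to $\mathcal H_t$. Iterating it shows that,
given $\cG_b$, a sum $\sum_{t\ge t_b}c_t\eta_t/\sigma$ with $\cG_b$-measurable
coefficients is sub-Gaussian with variance proxy $\sum_tc_t^2$. Part (a) follows
because $\sum_t(u^\top W_b^{-1}Z_t)^2\le\norm{u}_{W_b^{-1}}^2$.

For any $A\succeq\lambda I$, the ridge bias satisfies
\begin{equation}
|\lambda u^\top A^{-1}\theta|\le\sqrt\lambda\,\norm{\theta}_2\norm{u}_{A^{-1}}
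\le\norm{u}_{A^{-1}}/T.\label{eq:bias}
\end{equation}
In (b) the bias is thus at most $\sqrt\kappa\le w/4$. The noise part has variance proxy
at most $\kappa$ given $\cG_1$. Its absolute value exceeds $\sqrt{2L\kappa}=w/\sqrt2$
with probability at most $2e^{-L}$.
\end{proof}

\begin{lem}\label{lem:change}
Let $\PP$ and $\QQ$ be two laws of a finite sequential experiment. Suppose that they
differ only in the conditional means of observations that are conditionally Gaussian
with variance one. Suppose also that the differences $m_t$ of these means satisfy
$\sum_tm_t^2\le2(1-\eps)u$ on every path, where $u>0$ and $\eps\in(0,1)$. Then every
event $E$ satisfies
\[
\QQ(E)\le e^{(1-\eps/2)u}\,\PP(E)+\frac8{\eps^2u}.
\]
\end{lem}

\begin{proof}
We have $\log(d\QQ/d\PP)=\sum_tm_tg_t+\frac12\sum_tm_t^2$, where each $g_t$ is
conditionally standard normal under $\QQ$. Under $\QQ$, the first sum has mean zero and
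variance at most $2u$. By Chebyshev's inequality, it exceeds $\eps u/2$ with
probability at most $8/(\eps^2u)$. When it does not, $d\QQ/d\PP\le e^{(1-\eps/2)u}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Put $\Lambda=\sqrt{2dT\log N}$. By \eqref{eq:largeT}, we have
$\sqrt{dT/(2\log N)}\ge1/\eps$ and $n\le\eps T$. Consequently
\begin{equation}
nB\le(1+\eps)T,\quad n\log N\le\frac{1+\eps}2\Lambda,\quad Bd\le(1+\eps)\Lambda,
\quad n\le\Lambda,\quad \frac L\eps\le\eps\Lambda.\label{eq:sizes}
\end{equation}

[Step 1. Reduction to conditional means] Apply Lemma~\ref{lem:count} with $a=\kappa$ to
the vectors played in exploration rounds, taking $u_t=0$ in the other rounds. There are
at most $2dL/\kappa=8\eps^{-8}dL^6$ exploration rounds, and each has regret at most $2$.

In any other round $t$, the chosen arm is within $2w$ of the best arm according to a
pilot $\check\theta_s$ with $\cX_t\in\cC_s$. Here $s=t$ or $s=t_{b(\cX_t)}$, so $s$ is
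$\cG_1$-measurable. By Lemma~\ref{lem:noise}(b), all these rounds have regret at most
$4w\sigma$, except with probability $4NTe^{-L}$.

Let $D_t=0$ in exploration rounds. Otherwise let $D_t$ be the minimum of $4w$ and the
regret of round $t$ divided by $\sigma$. Since $0\le D_t\le\eps$, we have
$e^{D_t}\le1+(1+\eps)D_t$. Hence
$\E\exp(\sum_t\{D_t-(1+\eps)\E[D_t\mid\cF_{t-1}]\})\le1$. Except with probability
$(4NT+1)e^{-L}$, we conclude that
\begin{equation}
R(T)\le16\eps^{-8}dL^6+\sigma(1+\eps)\sum_{t=1}^{nB}\E[D_t\mid\cF_{t-1}]+\sigma L.
\label{eq:step1}
\end{equation}

[Step 2. Inaccurate context sets] Let $\mathcal N$ be the random set of context sets
that are not accurate. Fix $x$. Lemma~\ref{lem:noise}(a) gives
$\PP(x_i\in S_b,\ |x_i^\top\xi_b|>\eps)\le2e^{-\eps^2/(2\tau)}\le2e^{-L}$. Together with
Lemma~\ref{lem:noise}(b), this shows that $\PP(x\in\mathcal N)\le4NBe^{-L}$. By Fubini's
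theorem and Markov's inequality,
\begin{equation}
P_\cX(\mathcal N)\le1/T\label{eq:bad}
\end{equation}
except with probability $4NT^2e^{-L}$.

For $t$ in batch $b$ we have $\cC_t\subseteq\cC_{(b+1)}$. Assumption~\ref{as:3} therefore
gives, on every path,
\[
\E[D_t\mid\cF_{t-1}]\le4wP_\cX(\cC_{(b+1)}\setminus\cC_{(b)})+4wP_\cX(\mathcal N)
+\int_{\cC_{(b)}\setminus\mathcal N}\Delta_b\,dP_\cX.
\]
The sets $\cC_{(b+1)}\setminus\cC_{(b)}$ are disjoint. Under \eqref{eq:bad} we obtain
\begin{equation}
\sum_t\E[D_t\mid\cF_{t-1}]\le4wn+8w+\bar R,\qquad
\bar R:=n\sum_{b=1}^B\int_{\cC_{(b)}\setminus\mathcal N}\Delta_b\,dP_\cX.
\label{eq:step2}
\end{equation}

[Step 3. Bounding $\bar R$] Let $\mathcal E$ be the event on which \eqref{eq:quad},
\eqref{eq:step1} and \eqref{eq:bad} hold, and the conclusion of Lemma~\ref{lem:design}
holds for every $b$. By the definition of $L$,
\[
\PP(\mathcal E^c)\le12dNT^2e^{-L}\le\frac{\delta}{2T^2}.
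\]
Work on $\mathcal E$. Integrate \eqref{eq:decomp} over accurate $x$ and multiply by $n$.
The first sum on its right side is nonnegative, so we may extend its integral to all
$x$. By \eqref{eq:crude} and \eqref{eq:bad}, extending the integral of the second sum
changes the result by at most
\[
\frac nT\sum_b\big(\eps\norm{\xi_b}_{W_b}+2\eps\big)
\le\eps\sum_b\norm{\xi_b}_{W_b}^2+3\eps B.
\]
After this extension, the second sum contributes exactly $H$. Lemma~\ref{lem:design}
gives $n\norm{\xi_b}_{\bar\Gamma_b}^2\le\norm{\xi_b}_{W_b}^2/(1-3\eps)$ and
$3nw\bar\mu_b\le72\eps d$. Therefore
\begin{align*}
(1-4\eps)\bar R\le{}&n\log N
+\Big(\frac{1+5\eps}{2(1-3\eps)}+\eps\Big)\sum_b\norm{\xi_b}_{W_b}^2
+\frac{1+6\eps}2\gamma rnB\\
&+72\eps Bd+\frac{3nB}T+3\eps B+H.
\end{align*}
By \eqref{eq:quad} and \eqref{eq:sizes}, the first two terms are each at most
$(1+C\eps)\Lambda/2$. The third is at most $(1+C\eps)\gamma rT/2$, and the next three
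are at most $C\eps\Lambda$. Combining this with \eqref{eq:step1} and \eqref{eq:step2},
we have on $\mathcal E$
\begin{equation}
R(T)\le16\eps^{-8}dL^6+(1+C\eps)\,\sigma\Big(\Lambda+\frac{\gamma rT}2\Big)
+\frac{1+\eps}{1-4\eps}\,\sigma H.\label{eq:final}
\end{equation}

[Step 4. Bounding $H$] Let $\gamma>0$. By Theorem~\ref{thm:self},
$H\le\log(2/\delta)/((1-3\eps)\gamma)$ with probability at least $1-\delta/2$. Our
choice of $\gamma$ gives
$\gamma rT/2+\log(2/\delta)/\gamma=\sqrt{2rT\log(2/\delta)}$. This proves
\eqref{eq:main}.

Let $\gamma=0$. Theorem~\ref{thm:self} and the Cauchy--Schwarz inequality give
\[
\E[H\ind{\mathcal E}]=-\E[H\ind{\mathcal E^c}]\le T\sqrt{\PP(\mathcal E^c)}
\le1\le\eps\Lambda.
\]
Also $\E[R(T)\ind{\mathcal E^c}]\le2T\,\PP(\mathcal E^c)\le1$. Integrating
\eqref{eq:final} over $\mathcal E$ proves \eqref{eq:mainexp}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:decomp}}

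\begin{proof}
[Step 1. The bonus] Fix $b$ and $x\in\cC_{(b)}$, and drop them from the notation. Write
$\pi_i=\pi_b(i|x)$ and $y_i=x_i\ind{i\in J}$, so that $z_i=y_i-\sum_j\pi_jy_j$. Each
$y_i$ lies in the range of $\Gamma$, and hence so does each $z_i$. Moreover
$\norm{y_i}_{W^{-1}}^2\le\tau$ and $\gamma\norm{y_i}_{\Gamma^+}^2\le\eps$. The triangle
inequality now gives \eqref{eq:crude}.

Next,
\[
\sum_i\pi_i\ind{x_i\in S}\norm{x_i}_{\Gamma^+}^2
=\operatorname{tr}(\Gamma^+\Gamma)=\operatorname{rank}\Gamma\le r.
\]
Centering does not increase a second moment, which gives the first bound below.
Markov's inequality gives the second:
\begin{equation}
\sum_i\pi_i\rho_i\le\frac{\gamma r}2,\qquad
\sum_{i\notin J}\pi_i\le\mu+\frac{\gamma r}\eps.\label{eq:bonus}
\end{equation}

[Step 2. The pseudo-rewards] Now let $x$ be accurate. Then $*\in K(x)$, and every
$i\in K(x)$ has gap $g_i:=(x_*-x_i)^\top\theta\in[0,4w]\subseteq[0,\eps]$. The support
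of $\pi$ is $K(x)$. Since $\widehat\theta=\theta+\xi-\lambda W^{-1}\theta$, equations
\eqref{eq:pseudo} and \eqref{eq:bias} allow us to write
\[
\tilde Y_i=x_i^\top\theta+y_i^\top\xi+s_i-\frac1T,\qquad
\rho_i\le s_i\le\rho_i+2w\ind{i\notin J}+\frac2T\le3\eps.
\]
Accuracy also gives $|y_i^\top\xi|\le\eps$. By \eqref{eq:bonus} and $4w\le\eps^2$,
\begin{equation}
\sum_i\pi_is_i\le\frac{1+\eps}2\gamma r+2w\mu+\frac2T.\label{eq:sbar}
\end{equation}

[Step 3. One update] Let $\Phi_b=-\log\pi_b(*|x)$, and let $q_i=y_i^\top\xi+s_i-g_i$
for $i\in K(x)$. The update \eqref{eq:update} gives
\[
\Phi_{b+1}-\Phi_b=\log\sum_i\pi_ie^{q_i}-y_*^\top\xi-s_*.
\]
Since $q_i\le4\eps\le1/5$, we have $e^{q_i}\le1+q_i+\frac{1+5\eps}2q_i^2$. In addition,
\[
q_i^2=(y_i^\top\xi)^2+(s_i-g_i)(2y_i^\top\xi+s_i-g_i)
\le(y_i^\top\xi)^2+5\eps(s_i+g_i).
\]
Now use $\log u\le u-1$, $\sum_i\pi_i(y_i^\top\xi)^2\le\norm{\xi}_\Gamma^2$ and
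$s_*\ge\rho_*$. We get
\[
\Phi_{b+1}-\Phi_b\le-(1-4\eps)\Delta_b(x)+\frac{1+5\eps}2\norm{\xi}_\Gamma^2
+(1+4\eps)\sum_i\pi_is_i-z_*^\top\xi-\rho_*.
\]
Insert \eqref{eq:sbar} and sum over $b$. Since $\Phi_{b(x)}\le\log N$ and
$\Phi_{B+1}\ge0$, this proves \eqref{eq:decomp}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:design}}

\begin{proof}
Given $\cF_{t_b-1}$, the vectors $Z_t$ of batch $b$ are i.i.d. Call their law $\nu$.
Since $0\in S_b$,
\[
\bar\Gamma_b=\int_{S_b}uu^\top\,\nu(du),\qquad\bar\mu_b=\nu(S_b^c).
\]

[Step 1. The mass outside $S_b$] Apply Lemma~\ref{lem:count} with $a=\tau$ to the first
$n_0$ of these vectors. All the running Gram matrices are at most $W_b^0$, so every
$p_t$ is at least $\bar\mu_b$. Hence $n_0\bar\mu_b\le6dL/\tau$ with probability at least
$1-e^{-L}$. In that case $nw\bar\mu_b\le6wdL/(\eps\tau)=24\eps d$.

[Step 2. The Gram matrix] Condition also on the first $n_0$ rounds of the batch. This
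fixes $S_b$ and the matrix $M=W_b^0+(n-n_0)\bar\Gamma_b$. For the remaining rounds, the
matrices
\[
\ind{Z_t\in S_b}\,M^{-1/2}Z_tZ_t^\top M^{-1/2}
\]
are independent. They have norm at most $\tau$, because $M\succeq W_b^0$. Add to this
family $\lceil1/\tau\rceil$ equal deterministic matrices whose sum is
$M^{-1/2}W_b^0M^{-1/2}$. These also have norm at most $\tau$, and the means of the whole
family sum to $I$. By Lemma~\ref{lem:tropp}, $W_b\succeq(1-\eps)M$ except with
probability $de^{-2L}$. Finally, $n_0\le2\eps n$ gives
$(1-\eps)M\succeq(1-3\eps)n\bar\Gamma_b$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:self}}

\begin{proof}
[Step 1. The quadratic term] We linearize with an independent $g\sim\mathcal N(0,I_d)$,
as in \citet{hsu2012}. By Lemma~\ref{lem:noise}(a),
\[
\E\big[e^{\eps\norm{\xi_b}_{W_b}^2/2}\mid\cG_b\big]
=\E\big[e^{\sqrt\eps\,g^\top W_b^{1/2}\xi_b}\mid\cG_b\big]
\le\E e^{\eps\norm{g}_2^2/2}=(1-\eps)^{-d/2}\le e^{\eps(1+\eps)d/2}.
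\]
Iterating over $b$ and applying Markov's inequality proves \eqref{eq:quad}.

[Step 2. The linear term] Let $\gamma>0$ and $\gamma'=(1-3\eps)\gamma$. Recall that
$z_{b,*}(x)$ lies in the range of $\Gamma_b(x)$. Two applications of the Cauchy--Schwarz
inequality give, for every $u\in\R^d$,
\[
(u^\top\bar z_b)^2\le\Big(\int_{\cC_{(b)}}\norm{u}_{\Gamma_b(x)}
\norm{z_{b,*}(x)}_{\Gamma_b(x)^+}\,dP_\cX\Big)^2
\le\norm{u}_{\bar\Gamma_b}^2\,\frac{2\bar\rho_b}\gamma.
\]
Take $u=W_b^{-1}\bar z_b$. On the $\cG_b$-measurable event
$W_b\succeq(1-3\eps)n\bar\Gamma_b$, we obtain
$\norm{\bar z_b}_{W_b^{-1}}^2\le2\bar\rho_b/(\gamma'n)$. On this event,
Lemma~\ref{lem:noise}(a) yields
\[
\E\big[e^{-\gamma'n(\bar z_b^\top\xi_b+\bar\rho_b)}\mid\cG_b\big]
\le\exp\Big(\frac{(\gamma'n)^2}2\norm{\bar z_b}_{W_b^{-1}}^2-\gamma'n\bar\rho_b\Big)\le1.
\]
Off this event, batch $b$ contributes nothing to $H$. Iterating over $b$ gives
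$\E e^{\gamma'H}\le1$.

If $\gamma=0$, then $\bar\rho_b=0$. By Lemma~\ref{lem:noise}(a) and \eqref{eq:crude}, $H$
is then a sum of $B$ martingale differences, each of variance at most $\eps^2n^2$. So
$\E H=0$ and $\E H^2\le\eps^2n^2B\le T^2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

Notation in this subsection is independent of that used for the algorithm. Fix
$\eps\in(0,1/10)$. All statements hold sufficiently far along the sequence of
parameters, and we let $\eps\to0$ at the end. We divide the rewards by $\sigma$, so that
the noise is standard normal and the parameter is $\theta=\beta^*/\sigma$.

\subsubsection{A set of arms that cannot be searched quickly}

\begin{lem}\label{lem:code}
Suppose that $N\to\infty$, $\log N=o(k)$ and $\log k=o(\log N)$. Put
$p=\sqrt{k\log N}$. There are $x_1,\dots,x_N$ in the unit ball of $\R^k$ such that:
\begin{enumerate}
\item[(i)] $x_i^\top(x_i-x_l)\ge1-\eps$ for all $l\ne i$.
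\item[(ii)] $N^{-1}\sum_ix_ix_i^\top\succeq(1-\eps)I/k$.
\item[(iii)] For every $F$ with $0\preceq F\preceq I$ and $\operatorname{tr}F\le p$,
fewer than $k^2$ indices satisfy $x_i^\top Fx_i>(1+\eps)p/k$.
\end{enumerate}
\end{lem}

\begin{proof}
Draw independent $g_i\sim\mathcal N(0,I_k)$ and set $x_i=g_i/\max_l\norm{g_l}_2$. Since
$\log N=o(k)$, Bernstein's inequality and a union bound show that
$\max_{i,l}|g_i^\top g_l/k-\ind{i=l}|\to0$ in probability. So (i) holds with probability
tending to one. Since $N/k\to\infty$, the same is true of (ii), by
Lemma~\ref{lem:gauss}.

For $J\subseteq[N]$ of size $k^2$, let $G_J$ have rows $g_i^\top$, $i\in J$. Let $f_J$ be
the supremum of the Frobenius norm of $G_JF^{1/2}$ over all $F$ as in (iii). It is a
$1$-Lipschitz function of $G_J$, because $F\preceq I$. It is at most
$\sqrt p\,s_{\max}(G_J)$, because $\operatorname{tr}F\le p$. Apply Lemma~\ref{lem:gauss}
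and a union bound over at most $N^{k^2}$ sets. With probability at least $1-N^{-k^2}$,
\[
\max_Jf_J\le\sqrt p\,(k+\sqrt k)+2k\sqrt{\log N}=(1+o(1))\,k\sqrt p.
\]
Thus, with probability tending to one, the average of $x_i^\top Fx_i$ over $i\in J$ is at
most $(1+\eps)p/k$ for all $J$ and $F$ simultaneously. This implies (iii).
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}
Let $k\le r$ satisfy the conditions of Lemma~\ref{lem:code}. Put $M=\lfloor d/k\rfloor$,
and suppose that $Mk/d\to1$. Steps 1--5 show that
\begin{equation}
\cR\ge(1-o(1))\mathsf A,\qquad
\cR_\delta\ge(1-o(1))\Big(\mathsf A+\sigma\sqrt{2kT\log(1/\delta)}\Big).
\label{eq:blocks}
\end{equation}
By passing to subsequences, we may assume that $\log(1/\delta)$ either tends to infinity
or is bounded. In the first case put $\ell=\log(1/\delta)$. In the second case the term
containing $\delta$ is $o(\mathsf A)$, and we put $\ell=0$. We also put $\ell=0$ when
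bounding $\cR$. Fix any algorithm.

[Step 1. The instance] Split the first $Mk$ coordinates into $M$ blocks of size $k$. For
each block $j$, with probability $k/d$, the context set consists of the arms of
Lemma~\ref{lem:code} placed in that block. We call such a round a \emph{visit} to block
$j$. For each remaining coordinate $l$, with probability $1/d$, the context set consists
of $N$ copies of $e_l$. Assumption~\ref{as:3} holds, and by (ii) so does
\eqref{eq:eigen}, with $\phi^2=(1-\eps)/d$. Define
\begin{gather*}
h=\Big\lfloor(1-\eps)\frac{Tk}d\Big\rfloor,\qquad v=(1+\eps)\frac hk,\qquad
\omega^2=\frac ph,\\
\Delta_0=\sqrt{\frac{2(1-\eps)\log N}v},\qquad
\Delta=\Delta_0+\sqrt{\frac{2(1-\eps)\ell}{Mv}}.
\end{gather*}
In block $j$ the parameter is $\Delta x_{I_j}+G_j$. Here $I_j$ is uniform on $[N]$ and
$G_j\sim\mathcal N(0,\omega^2I)$, all independently. The remaining coordinates of
$\theta$ are zero. Step~5 enforces the norm constraint.

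By Chebyshev's inequality, every block is visited at least $h$ times, except with
probability $d^2/(\eps^2Tk^2)=o(1)$. In Steps 2--4 we condition on a context sequence
with this property. We write $\PP$ for the joint law of the indices $(I_j)$ and the
history, with the $G_j$ integrated out.

[Step 2. Whitening] Fix a block $j$. Let the rows of $\mathbf X_s\in\R^{s\times k}$ be
the arms played in its first $s$ visits, and let $\mathbf Y_s$ be their rewards. Take the
Cholesky factorization
\[
\mathbf L_s\mathbf L_s^\top=I+\omega^2\mathbf X_s\mathbf X_s^\top.
\]
The lower triangular matrix $\mathbf L_s$ is the leading submatrix of $\mathbf L_{s+1}$.
So there are sequences $(u_s)$ and $(\zeta_s)$ such that $\mathbf L_s^{-1}\mathbf X_s$
has rows $u_1^\top,\dots,u_s^\top$ and $\mathbf L_s^{-1}\mathbf Y_s$ has entries
$\zeta_1,\dots,\zeta_s$. The vector $u_s$ is known once the $s$th action is chosen. Given
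the past and that action, $\zeta_s$ and the $s$th reward determine each other.

In Bayes' formula for $G_j$, the action probabilities and the likelihoods of the other
blocks cancel. Thus, given the indices, the past and the current action, the $s$th reward
has the same conditional law as in the fixed-design model
$\mathbf Y_s\sim\mathcal N(\Delta\mathbf X_sx_{I_j},\mathbf L_s\mathbf L_s^\top)$. In
other words, under $\PP$, the variable $\zeta_s$ is conditionally
$\mathcal N(\Delta u_s^\top x_{I_j},1)$. Put
\[
F_s=\sum_{l\le s}u_lu_l^\top
=\mathbf X_s^\top(I+\omega^2\mathbf X_s\mathbf X_s^\top)^{-1}\mathbf X_s.
\]
Its eigenvalues are $a/(1+\omega^2a)$, where $a$ ranges over the eigenvalues of
$\mathbf X_s^\top\mathbf X_s$. Hence $\omega^2F_h\preceq I$ and
$\operatorname{tr}(\omega^2F_h)\le\omega^2h=p$.

[Step 3. Exposed indices] Say that index $i$ is \emph{exposed} at visit $s\le h$ of
block $j$ if $x_i^\top F_sx_i>v$, or if arm $i$ is played more than $\eps h$ times in
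visits $1,\dots,s$. This is decided before the $s$th reward is drawn, and an exposed
index stays exposed. Apply (iii) to $\omega^2F_h$. On every path, at most
$k^2+1/\eps\le2k^2$ indices are ever exposed in a given block.

Call visit $s$ of block $j$ \emph{hidden} if $s\le h$ and $I_j$ is not exposed at it. On
every path and in every block,
\begin{equation}
\sum_{s\text{ hidden}}(u_s^\top x_{I_j})^2\le v.\label{eq:clock}
\end{equation}
Let $E_j$ be the event that $I_j$ is ever exposed in block $j$. Let $E$ be the event that
at most $\eps M$ of the $E_j$ occur.

[Step 4. Two changes of measure] Define $\QQ$ from $\PP$ by changing the conditional mean
of $\zeta_s$ to $\Delta_0u_s^\top x_{I_j}$ at all hidden visits of all blocks. Now fix
$j$. Define $\QQ'$ from $\QQ$ by setting that mean to zero at the hidden visits of block
$j$. Define $\QQ''$ from $\QQ$ by setting it to zero at all visits of block $j$.

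Under $\QQ''$ the history is independent of $I_j$, so $\QQ''(E_j)\le2k^2/N$. The event
$E_j$ is decided before any reward of a non-hidden visit to block $j$ is drawn, so
$\QQ'(E_j)=\QQ''(E_j)$. By \eqref{eq:clock}, Lemma~\ref{lem:change} applies to $\QQ$ and
$\QQ'$ with $u=\log N$. It gives
\[
\QQ(E_j)\le2k^2N^{-\eps/2}+\frac8{\eps^2\log N}=o(1).
\]
By Markov's inequality, $\QQ(E)\to1$.

If $\ell=0$, then $\PP=\QQ$. Otherwise, by \eqref{eq:clock}, the squared differences of
the means under $\PP$ and $\QQ$ sum to at most $(\Delta-\Delta_0)^2Mv=2(1-\eps)\ell$. So
Lemma~\ref{lem:change} applies with $u=\ell\to\infty$. In both cases,
\begin{equation}
\PP(E)\ge(1-o(1))\,e^{-(1-\eps/2)\ell},\label{eq:PE}
\end{equation}
uniformly over the context sequences on which we conditioned.

[Step 5. The regret and the norm] Let $\Xi_j=\max_i|x_i^\top G_j|$. By (i), playing an
arm other than $I_j$ in block $j$ costs at least $(1-\eps)\Delta-2\Xi_j$. If $E_j$ fails,
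this happens at least $(1-\eps)h$ times. Since regret is nonnegative in every round, on
$E$ we have
\[
R(T)/\sigma\ge(1-\eps)^3Mh\Delta-2h\sum_j\Xi_j.
\]
The sum $\sum_j\Xi_j$ has mean at most $M\omega\sqrt{2\log(2N)}$, and it is a
$\sqrt M$-Lipschitz function of $G=(G_j)_j$. By Lemma~\ref{lem:gauss}, except with
probability $2e^{-\ell}/N$,
\[
\sum_j\Xi_j\le M\omega\sqrt{2\log(2N)}+\omega\sqrt{2M(\ell+\log N)},\qquad
\norm{G}_2\le\omega\Big(\sqrt d+\sqrt{2(\ell+\log N)}\Big).
\]
Since $p=o(k)$, we have $\omega^2=o(1/v)$, and the first bound is $o(M\Delta)$. Since
$1/v=O(d/T)$ and $M\log N=o(d)$, the second bound gives
\[
\norm{\theta}_2^2\le2M\Delta^2+2\norm{G}_2^2=o(d^2/T)+O(d\ell/T)=o(1).
\]
In particular $\norm{\beta^*}_2\le1$. Moreover,
\[
Mh\Delta=\sqrt{\frac{2(1-\eps)Mh}{1+\eps}}\Big(\sqrt{Mk\log N}+\sqrt{k\ell}\Big),
\]
where $Mh/T\to1-\eps$ and $Mk/d\to1$.

Now average over the context sequences and use \eqref{eq:PE}. The event
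\[
\norm{\beta^*}_2\le1\quad\text{and}\quad
R(T)\ge(1-C\eps)\big(\mathsf A+\sigma\sqrt{2kT\ell}\big)
\]
has probability at least $(1-o(1))e^{-(1-\eps/2)\ell}-2e^{-\ell}/N$. This tends to one if
$\ell=0$, and it exceeds $\delta$ in both cases. Some fixed $\beta^*$ in the unit ball
therefore gives this regret with at least this probability. This proves
\eqref{eq:blocks}.

[Step 6. Choosing $k$] Taking $k=r$ proves (c). In general, take
\[
k=\Big\lceil\min\big\{\log^2N,\ \sqrt{r\log N}\big\}\Big\rceil.
\]
Then $\log N=o(k)$, $\log k=o(\log N)$ and $k=o(r)$, so that $Mk/d\to1$. This proves (a)
and the bound $\cR_\delta\ge(1-o(1))\mathsf A$.

[Step 7. The confidence term alone] It remains to prove (b) when
$\mathsf B\ge\mathsf A$. In this case $\ell:=\log(1/\delta)\ge\log N\to\infty$. Let the
context set list $e_1,\dots,e_r$ cyclically until it has $N$ entries. If $r<d$, replace
it with probability $\eps$ by $N$ copies of $e_l$, where $l$ is uniform on
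$\{r+1,\dots,d\}$. Then \eqref{eq:eigen} holds with $\phi^2=\eps/d$.

Under $\theta=0$, some $e_i$ with $i\le r$ is played at most $T/r$ times in expectation.
Put $v=(1+\eps)T/r$. Let $E$ be the event that $e_i$ is played at most $v$ times and that
at most $2\eps T$ context sets are replaced. By Markov's inequality and the law of large
numbers, $E$ has probability at least $\eps/(1+\eps)-o(1)\ge\eps/2$ under $\theta=0$.

Let $\PP$ be the law under $\theta=\Delta e_i$, where
$\Delta=\sqrt{2(1-\eps)\ell/v}=o(1)$. Define $\QQ$ from $\PP$ by giving mean zero to the
first $\lfloor v\rfloor$ rewards from $e_i$. Then $\QQ(E)$ equals the probability of $E$
under $\theta=0$. Lemma~\ref{lem:change} gives
\[
\PP(E)\ge(\eps/2-o(1))\,e^{-(1-\eps/2)\ell}>\delta.
\]
On $E$, the regret is at least $\sigma\Delta((1-2\eps)T-v)$. Since $r\to\infty$, this is
at least $(1-C\eps)\mathsf B$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:exact}}

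\begin{proof}
The hypotheses imply those of Theorem~\ref{thm:lower}. They also give
$L=O(\log(NT/\delta))$, and hence $dL^6=O(\sqrt{dT})=o(\mathsf A)$. Replacing
$\log(2/\delta)$ by $\log(1/\delta)$ in \eqref{eq:main} changes the bound by
$O(\sqrt{rT})=o(\mathsf A)$. Since $\eps$ is arbitrary, Theorem~\ref{thm:main} gives
$\cR\le(1+o(1))\mathsf A$ and $\cR_\delta\le(1+o(1))(\mathsf A+\mathsf B)$. All the
claims now follow from Theorem~\ref{thm:lower}.
\end{proof}

\section{LIMITATIONS}

\begin{enumerate}
\item Theorem~\ref{thm:main} holds for all $N\ge2$, but we prove its optimality only when
$N\to\infty$ and $\log N=o(d)$. We do not determine the constant for bounded $N$ or for
exponentially many arms. For the quantile, a factor of at most $2+o(1)$ remains in the
window described after Corollary~\ref{cor:exact}.
\item The sharp constants use knowledge of $T$ and $\sigma$, and the bonus is tuned to
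$\delta$.
\item We did not optimize the powers of $\eps^{-1}$ and $L$ in the additive term. With the
stated parameters, the leading terms dominate only at very long horizons. We report no
experiments and make no claim about practical performance.
\end{enumerate}

\end{document}
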